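# How Fine Must the Labels Be? Exact Limits on the Computational Advantage of Over-Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In active over-labeling, a learner seeking a binary classifier may buy labels that divide the positive class into subclasses. This can remove computational hardness: unions of $k$ boxes become properly learnable when each box is a subclass and all labels are correct. Since finer labels cost more and annotators make mistakes, we ask what $j$ subclasses can achieve when they are chosen in the best possible way. We give two exact answers. Properly learning $k$ boxes takes $k$ subclasses: with fewer, no efficient learner can output any constant number of boxes unless NP ⊆ P/poly. When an arbitrary $\eta$ fraction of the labels is wrong, the best error guarantee achievable in polynomial time is $\frac{j}{j-1}\eta$, up to arbitrarily small slack. This constant is the same for every efficiently evaluable class that is hard to learn from coarse labels. If the negative class is also split, the constant drops to 1.

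## 1 Introduction

An annotator who can tell that a phrase names an organization can often also tell whether it names a bank or a railroad. Mo, Scott and Downey [1] proposed buying such fine-grained labels even when only the coarse classifier is wanted, and called this *active over-labeling*. One of their arguments is computational. Unions of $k$ axis-parallel boxes are NP-hard to learn properly, but the task is easy once each positive example names its box.

That argument uses $k$ subclasses and perfect labels. Their cost model, however, charges more for deeper levels of the hierarchy, and their synthetic experiment corrupts a tenth of the labels. This suggests a question: *how much of the computational advantage survives when subclasses are few and labels are unreliable?*

We let the hierarchy be designed freely for each target concept. An adversary who knows both the design and the target then chooses the data distribution and the errors.

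For proper learning, we show that the hierarchy of [1] is optimal: removing one subclass restores hardness, however the others are redrawn (Proposition 1). For unrestricted hypotheses, we determine the best ratio of classification error to noise rate (Propositions 2 and 3). It is 2 with two positive subclasses, 3/2 with three, and $j/(j-1)$ with $j$. The upper bound holds even for polynomial-size circuits, and the number of fine labels it buys does not depend on the accuracy parameter $\epsilon$.

Section 2 sets up the model and Section 3 states the results and proves the lower bounds. Sections 4 and 5 give our algorithm and its analysis. Sections 6 to 8 cover consequences, earlier work and open questions.

## 2 Problem Definition

A *class* is a family of concepts $c_h:\{0,1\}^n\to\{+,-\}$ with descriptions $h\in\{0,1\}^N$, where $c_h(x)$ is computable in polynomial time from $h$ and $x$. Examples are circuits, automata, and unions of boxes on a grid.

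Fix integers $j_+,j_-\ge1$, not both 1. A *hierarchy* assigns to each $h$ a labeling
$$f_h(x)=(y,\ell),\qquad y=c_h(x),\quad \ell\in\{1,\dots,j_y\}.$$
We call $y$ the *coarse label* and $\ell$ the *subclass*. The model of [1] has $j_-=1$. Define
$$\lambda=2-\frac1{j_+}-\frac1{j_-}\ \ge\frac12,\qquad \rho=\max\{1,\,1/\lambda\}.$$
Thus $\rho=j/(j-1)$ when $(j_+,j_-)=(j,1)$, and $\rho=1$ when both classes are split.

Examples $(x,y,\ell)$ are drawn independently from an arbitrary distribution $\mathcal D$, as in agnostic learning [2]. The learner sees $x$ and may buy either $y$ or the *fine label* $(y,\ell)$. Its output $g$ is judged by $\mathrm{err}(g)=\Pr[g(x)\ne y]$. The noise rates relative to $h$ are
$$\eta_1=\Pr[y\ne c_h(x)],\qquad \eta_2=\Pr[y=c_h(x),\ (y,\ell)\ne f_h(x)].$$
Their sum $\eta$ is the fraction of wrong labels.

A learner has *factor* $a$ if, for every $\mathcal D$, $h$, $\epsilon$ and $\delta$, it achieves $\mathrm{err}(g)\le a\eta+\epsilon$ with probability at least $1-\delta$. It is *efficient* if it runs in time $\mathrm{poly}(n,N,1/\epsilon,1/\delta)$ and outputs a circuit. We allow polynomial-length advice, independent of $h$ and $\mathcal D$, so that the learner can be told about the hierarchy.

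A class is *hard* if no efficient learner PAC-learns it from noiseless coarse labels. For instance, circuits are hard if there are one-way functions secure against polynomial-size circuits [3, 4].

### 2.1 Intuition

An adversary can erase all subclass information on a set of positives by relabeling them with random subclasses. Only a $1-1/j$ fraction of those labels becomes wrong. For a hard class, the learner may then misclassify the whole set, which gives the ratio $j/(j-1)$.

To match this ratio, we need a hierarchy for which *any* constant advantage over random labeling reveals the target. Writing bits of $h$ into the subclasses of designated instances does not work, because the distribution may avoid those instances. It may even be supported on a single subclass, so that every fine label is the same.

We therefore read $h$ from the *set of instances* that share a label. Subclasses will be slabs perpendicular to a codeword for $h$ in a random feature space. A distribution that overpopulates a slab has a low-degree moment correlated with that codeword. The adversary could mask this by making the moments large in other directions. But it has only $2^n$ instances to choose from, and we show that this bounds the moments independently of the feature dimension.

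## 3 Theoretical Results

### 3.1 Proper PAC Learning

With $k$ subclasses, unions of $k$ boxes in $\mathbb R^d$ are properly learnable [1]. Each positive is labeled by the first box containing it, and the learner outputs the bounding box of each subclass. To show that fewer subclasses do not suffice, we use two known results.

* **Natarajan's lemma** ([5]; see [6, Lemma 29.4]). A family $F\subseteq[k]^d$ *shatters* $I\subseteq[d]$ if there are pairs $a_i\ne b_i$ such that every element of $\prod_{i\in I}\{a_i,b_i\}$ is the restriction of a member of $F$. If the largest shattered set has size $s$, then $|F|\le(dk^2)^s$.
* **Hypergraph coloring** [7]. For each constant $b\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $b$-colorable.

**Proposition 1.** *Fix $b\ge k\ge2$ and any hierarchy for unions of $k$ boxes with $j_+\le k-1$ and $j_-=1$. Unless NP ⊆ P/poly, no efficient learner PAC-learns this class from noiseless fine labels using unions of $b$ boxes as hypotheses. This holds even on $\{0,1\}^d$, and the hierarchy need not be computable.*

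*Proof:* For $\sigma\in[k]^d$, let $c_\sigma$ be the union of the boxes
$$B_a=\{x\in[0,1]^d: x_i=0\text{ whenever }\sigma_i\ne a\},\qquad a\in[k].$$
Every unit vector $e_i$ is positive. The indicator vector $\mathbf 1_Z$ of a triple $Z$ is positive exactly when $\sigma$ is constant on $Z$.

The subclasses of $e_1,\dots,e_d$ under $c_\sigma$ form a vector in $[k-1]^d$. Some vector $v$ is shared by a family $F$ of at least $(k/(k-1))^d\ge e^{d/k}$ colorings $\sigma$. By Natarajan's lemma, $F$ shatters a set of size at least $d/(k\ln(dk^2))$. Keep the coordinates that use the most common pair $\{a,a'\}$. We obtain a set $I$ with
$$|I|\ge \frac{d}{k^3\ln(dk^2)}$$
such that every coloring $I\to\{a,a'\}$ extends to a member of $F$. Take $I$ and $v$ as advice.

Given a 3-uniform hypergraph on $q$ vertices, with $q$ large, put $d=q^2$ and identify the vertices with elements of $I$. Form a sample containing $e_i$ with label $(+,v_i)$ for each vertex $i$, and $\mathbf 1_Z$ with the negative label for each edge $Z$. Run the learner on the uniform distribution over this sample, with $\delta=1/3$ and $\epsilon$ smaller than the mass of one point.

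If the hypergraph is 2-colorable, extend a proper 2-coloring to some $\sigma\in F$. All the fine labels supplied are then correct for $c_\sigma$. So with probability at least $2/3$, the learner returns $b$ boxes consistent with the sample.

Color each vertex $i$ by a returned box containing $e_i$. A box containing the three unit vectors of an edge $Z$ would also contain $\mathbf 1_Z$, so this is a proper $b$-coloring. Accepting exactly when we obtain a proper $b$-coloring solves the NP-hard problem in randomized polynomial time with advice. Hence NP ⊆ P/poly. □

### 3.2 Learning from Unreliable Labels

We now allow arbitrary hypotheses. The first result limits every hierarchy.

**Proposition 2.** *For a hard class and any hierarchy, no efficient learner has a factor $a<1/\lambda$. This holds even if $\eta_1=0$ and $\eta_2\le p$ are promised, for any fixed $p>0$. For any class, no learner has a factor below 1.*

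*Proof:* We may take $p\le1/2$ rational. Suppose a learner has factor $a<1/\lambda\le2$ under the promise, and put $\Delta=(1-a\lambda)/8$. We construct a weak learner from coarse labels.

Let the instances have distribution $\mathcal P$ and be labeled by $c_h$, with positive rate $\pi$. If $|\pi-1/2|\ge\Delta$, a constant hypothesis has error at most $1/2-\Delta$.

Otherwise, simulate the following distribution. With probability $p$, draw a labeled instance from $\mathcal P$ and attach a uniformly random subclass. With probability $1-p$, output $0^n$ with label $f_h(0^n)$. That label is unknown, so we run the learner once for each of its $j_++j_-$ possible values, enforcing the time bound. In the correct run, $\eta_1=0$ and
$$\eta_2=p\Big[\pi\Big(1-\frac1{j_+}\Big)+(1-\pi)\Big(1-\frac1{j_-}\Big)\Big]\le p\min\{1,\ \lambda/2+\Delta\}.$$
With $\epsilon=p\Delta$, the error of this run's output under $\mathcal P$ is at most
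$$\frac{a\eta_2+\epsilon}{p}\le \frac{a\lambda}2+3\Delta=\frac12-\Delta.$$
Validating all the outputs and both constants on fresh examples yields a weak learner with advantage $\Delta/2$ for every $\mathcal P$. Boosting [8] then contradicts hardness.

For the last claim, use a single instance whose label is correct with probability $1-p$ and otherwise has the opposite coarse value. Every hypothesis has error at least $p=\eta$. □

Our main result matches both bounds.

**Proposition 3.** *Fix a rational $\gamma\in(0,1]$. Every class has a polynomial-time computable hierarchy, specified by a public random string of polynomial length, and an efficient learner with the following property. For all but a $2^{-n}$ fraction of the strings, and for every $\mathcal D$ and $h$,*
$$\mathrm{err}(g)\le(1+\gamma)\Big(\rho\,\eta_1+\frac{\eta_2}{\lambda}\Big)+\epsilon$$
*with probability at least $1-\delta$. The learner's only advice is the string, and it buys $\mathrm{poly}(n,N)\log(2/\delta)$ fine labels.*

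For every hard class, the infimum of the achievable factors is therefore exactly $\rho$. When the coarse labels are correct, it is exactly $1/\lambda$. We prove Proposition 3 in the next two sections.

## 4 Approach

We use three published tools. Norms and expectations of polynomials refer to the uniform distribution on $\{\pm1\}^M$.

* **Sandwiching** [9, Theorem 1.2 and Lemma 3.4]. For each $\alpha>0$ there is an $r$, independent of $M$, with the following property. Every halfspace indicator $H$ on $\{\pm1\}^M$ has polynomials $p^-\le H\le p^+$ of degree at most $r$ whose means are within $\alpha$ of $\mathbb E H$.
* **Hypercontractivity** [10, Theorems 9.21 and 9.22]. If $p$ has degree at most $r$, then $\|p\|_q\le(q-1)^{r/2}\|p\|_2$ for $q\ge2$, and $\|p\|_2\le e^r\|p\|_1$.
* **List decoding** [11, 12]. For every $N$ and $\beta>0$ there is a code $E:\{0,1\}^N\to\{\pm1\}^M$ with $M=\mathrm{poly}(N/\beta)$. In time $\mathrm{poly}(N/\beta)$ one can encode, and one can list all $h$ with $\langle u,E(h)\rangle\ge\beta M$ for a given $u\in\{\pm1\}^M$.

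### 4.1 The Hierarchy

Put $\alpha=\gamma/40$ and take an even $r\ge2$ that suffices for sandwiching. Set
$$\theta=\frac{\alpha}{2r3^r},\qquad \Lambda=4(2n)^{r/2}+2,\qquad \beta=\frac{\theta^2}{64\Lambda^2}.$$
Let $E$ be the code for this $\beta$. By repeating it and decoding each copy separately, we may assume $M\ge\max\{2r,\alpha^{-2}\}$. Then set
$$K=M^r,\qquad t=3K+r+1,\qquad \tau=\frac1{t\sqrt K}.$$
For fixed $\gamma$, the numbers $M$, $K$, $t$ and $1/\tau$ are polynomial in $n$ and $N$.

The public string is a random polynomial of degree less than $t$ over $\mathbb F_{2^{n+M}}$. Evaluating it at $x$ and keeping $M$ bits defines *features* $\phi(x)\in\{\pm1\}^M$. These vectors are uniform and $t$-wise independent.

Let $S$ be a sum of $M$ independent uniform signs. Its atoms have mass at most $M^{-1/2}\le\alpha$. Cutting at quantiles therefore divides $\mathbb R$ into intervals $I_{y,1},\dots,I_{y,j_y}$ with
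$$\Pr[S\in I_{y,\ell}]\le 1/j_y+\alpha. \tag{4.1}$$
For every $x$ and both signs $y$, let $\chi_{h,y}(x)$ be the index $\ell$ with $\langle\phi(x),E(h)\rangle\in I_{y,\ell}$. Our hierarchy is
$$f_h(x)=\big(y,\chi_{h,y}(x)\big),\qquad y=c_h(x).$$

### 4.2 The Learner

For $u\in\{\pm1\}^M$ and $J\subseteq[M]$, write $u_J=\prod_{l\in J}u_l$. Let $\Psi_i(u)=(u_J)_{|J|=i}$, a vector with $K_i=\binom Mi$ entries. The *moments* of a distribution $\nu$ on instances are
$$\mu_i=\mathbb E_{x\sim\nu}\Psi_i(\phi(x)),\qquad 1\le i\le r.$$

The subroutine DECODE takes estimates $\hat\mu_1,\dots,\hat\mu_r$. For each $i\le r$ and each $A\subseteq[M]$ of size $i-1$, it forms $v_A\in\mathbb R^M$ by
$$v_A(l)=\hat\mu_i(A\cup\{l\})\ \text{ for } l\notin A,\qquad v_A(l)=0\ \text{ for } l\in A.$$
Comparing the entries of $v_A$ with a common threshold gives at most $M+1$ sign vectors. DECODE list-decodes each of them and its negation, and returns all the descriptions found. This takes polynomial time.

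Put $j=\max\{j_+,j_-\}$, $\epsilon'=\epsilon/4$ and $\kappa=\tau\alpha\epsilon'/j$.

**Algorithm 1** Learning the root concept from unreliable fine labels.

1. Find a set $T$ of at most $3/\kappa$ instances that contains every instance of mass at least $\kappa$.
2. For each $x\in T$, estimate the masses of $(x,+)$ and $(x,-)$ to within $\epsilon'\kappa/6$. Store the sign with the larger estimate in a table.
3. For each $(y,\ell)$, let $\nu_{y,\ell}$ be the distribution of $x$ given that $x\notin T$ and its observed label is $(y,\ell)$. Estimate the moments of $\nu_{y,\ell}$ and run DECODE. Skip pairs that were not observed.
4. Form candidates that follow the table on $T$. Outside $T$, each is a constant or a concept $c_{h'}$ listed in Step 3.
5. Estimate each candidate's error to within $\epsilon'$, and return the best.

Only Step 3 buys fine labels.

## 5 Analysis

Call a distribution on instances *spread* if each instance has mass at most $\tau$.

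### 5.1 Bounding the Moments

It is essential below that $\Lambda$ does not depend on $M$, since the code was chosen using $\Lambda$.

**Proposition 4.** *With probability at least $1-2^{-n}$ over the public string, every spread distribution has $\|\mu_i\|\le\Lambda$ for all $1\le i\le r$.*

*Proof:* Put $\Lambda_0=2(2n)^{r/2}$. For a unit vector $a\in\mathbb R^{K_i}$, the polynomial $p_a=\langle a,\Psi_i\rangle$ has $\|p_a\|_2=1$. Hypercontractivity gives $\|p_a\|_{2n}\le\Lambda_0/2$. By Markov's inequality, each $x$ satisfies
$$\Pr\big[|p_a(\phi(x))|>\Lambda_0\big]\le2^{-2n}.$$
By $t$-wise independence, the probability that some $t$ distinct instances all exceed $\Lambda_0$ is at most $2^{nt}2^{-2nt}=2^{-nt}$.

For each $i$, take a $1/2$-net of the unit sphere with at most $5^K$ points. Except with probability $r5^K2^{-nt}\le2^{-n}$, every net point $a$ has fewer than $t$ such instances. Since $|p_a|\le\sqrt K$ everywhere, each spread distribution then satisfies
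$$\langle a,\mu_i\rangle\le\Lambda_0+t\tau\sqrt K=\Lambda_0+1.$$
The norm of a vector is at most twice its largest inner product with a point of the net. Thus $\|\mu_i\|\le2\Lambda_0+2=\Lambda$. □

From now on, fix a string with this property.

### 5.2 Recovering the Target

**Proposition 5.** *Let $\nu$ be spread, and suppose that some interval $I$ satisfies*
$$\Pr_{x\sim\nu}\big[\langle\phi(x),E(h)\rangle\in I\big]\ge\Pr[S\in I]+3\alpha.$$
*If $\|\hat\mu_i-\mu_i\|\le\theta$ for all $i$, then DECODE lists $h$.*

*Proof:* Write $w=E(h)$. The indicator of $\langle u,w\rangle\in I$ is a difference of two halfspace indicators. Sandwiching gives a polynomial $p$ of degree at most $r$ that dominates it and has
$$\mathbb Ep\le\Pr[S\in I]+2\alpha\le1.$$
Averaging $p$ over all permutations of the variables $u_lw_l$ preserves these properties. So we may write
$$p(u)=\mathbb Ep+\sum_{i=1}^r a_i\frac{\langle\Psi_i(w),\Psi_i(u)\rangle}{\sqrt{K_i}}.$$
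This is an orthonormal expansion. As $p\ge0$, we have $|a_i|\le\|p\|_2\le e^r\,\mathbb Ep\le3^r$.

By hypothesis, $\mathbb E_\nu\, p(\phi(x))-\mathbb Ep\ge\alpha$. Hence some $i$ has $|\langle\Psi_i(w),\mu_i\rangle|\ge2\theta\sqrt{K_i}$. For this $i$, the accuracy of the estimates and Proposition 4 give
$$|\langle\Psi_i(w),\hat\mu_i\rangle|\ge\theta\sqrt{K_i},\qquad\|\hat\mu_i\|\le2\Lambda.$$

We next pass from degree $i$ to degree one. Summing over the sets $A$ of size $i-1$,
$$\sum_A w_A\langle v_A,w\rangle=i\,\langle\Psi_i(w),\hat\mu_i\rangle,\qquad\sum_A\|v_A\|^2=i\|\hat\mu_i\|^2\le4i\Lambda^2.$$
The Cauchy–Schwarz inequality yields
$$\sum_A\langle v_A,w\rangle^2\ge\frac{i^2\theta^2K_i}{K_{i-1}}=i\theta^2(M-i+1)\ge\frac{i\theta^2M}4.$$
Put $\zeta=\theta/(4\Lambda)$. Comparing the two sums of squares shows that some nonzero $v_A$ has $|\langle v_A,w\rangle|\ge\zeta\sqrt M\,\|v_A\|$. A multiple $v$ of it then satisfies $\|v\|^2=M$ and $\langle v,w\rangle\ge\zeta M$.

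Finally, let $\bar v$ be $v$ with its entries clipped to $[-B,B]$, where $B=2/\zeta$. Clipping changes the inner product with $w$ by at most
$$\sum_{l:\,|v_l|>B}|v_l|\le M/B=\zeta M/2.$$
For $\xi$ uniform in $[-B,B]$, we have $\mathbb E\,\mathrm{sign}(v_l-\xi)=\bar v_l/B$. So some $\xi$, distinct from every $v_l$, satisfies
$$\sum_l\mathrm{sign}(v_l-\xi)\,w_l\ge\frac{\zeta M}{2B}=\beta M.$$
DECODE list-decodes this sign vector and therefore finds $h$. □

### 5.3 The Error Bound

*Proof of Proposition 3:* We first implement the estimates. For Step 1, grow prefixes of instances one bit at a time. Estimate the mass of each prefix to within $\kappa/3$, and keep it if the estimate is at least $2\kappa/3$. At most $3/\kappa$ prefixes of each length survive, including all those of mass at least $\kappa$.

For Step 3, define
$$P_y=\Pr[x\notin T,\ \text{coarse label } y],\qquad q_{y,\ell}=\Pr[\text{subclass }\ell\mid x\notin T,\ \text{coarse label } y].$$
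Call $(y,\ell)$ *frequent* if $P_y\ge\epsilon'$ and $q_{y,\ell}\ge\alpha/j$. For a frequent pair, each instance has $\nu_{y,\ell}$-mass at most $\kappa/(P_yq_{y,\ell})\le\tau$, so $\nu_{y,\ell}$ is spread.

Buy coarse labels for $O(m/\epsilon')$ fresh examples. For each sign, buy fine labels for the first $m$ examples of that sign outside $T$, or for all of them if there are fewer. By the Chernoff and Hoeffding bounds,
$$m=O\big((j/\alpha)K\theta^{-2}\log(jrK/\delta)\big)$$
suffices to estimate every moment coordinate of every frequent pair to within $\theta/\sqrt K$. This gives the stated number of fine labels. The other pairs only contribute extra candidates, so their estimates need not be accurate.

Steps 1, 2 and 5 make polynomially many estimates of inverse-polynomial accuracy, each from fresh examples. With probability at least $1-\delta$, all the required estimates are accurate, and we assume so.

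Fix $h$, and write $\eta_1=\eta_1^{\rm in}+\eta_1^{\rm out}$ according to whether $x\in T$. The table's error on $T$ is at most $\eta_1^{\rm in}+\epsilon'$. Outside $T$, the better constant has error $P=\min\{P_+,P_-\}$. Step 5 loses at most $2\epsilon'$ relative to the best candidate.

*Case 1: $h$ is listed, or $P<\epsilon'$.* Some candidate has error at most $\eta_1+2\epsilon'$, so $\mathrm{err}(g)\le\eta_1+\epsilon$.

*Case 2: $h$ is not listed, and $P\ge\epsilon'$.* Let $A_y$ be the probability that $\ell=\chi_{h,y}(x)$, given $x\notin T$ and coarse label $y$. Then
$$A_y=\sum_\ell q_{y,\ell}\Pr_{x\sim\nu_{y,\ell}}\big[\langle\phi(x),E(h)\rangle\in I_{y,\ell}\big].$$
For a frequent pair, the probability on the right is less than $1/j_y+4\alpha$, by Proposition 5 and (4.1). The other pairs have total weight at most $\alpha$. Therefore
$$A_y\le1/j_y+5\alpha\qquad\text{for both signs } y. \tag{5.1}$$
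An example with $\ell\ne\chi_{h,y}(x)$ has a wrong coarse label or a wrong subclass. Hence
$$\eta_1^{\rm out}+\eta_2\ \ge\ \sum_yP_y(1-A_y)\ \ge\ P(\lambda-10\alpha)\ \ge\ \frac{P\lambda}{1+\gamma},$$
where the last step uses $10\alpha=\gamma/4$, $\lambda\ge1/2$ and $\gamma\le1$. It follows that
$$\mathrm{err}(g)\le\eta_1^{\rm in}+P+3\epsilon'\le(1+\gamma)\Big(\rho\,\eta_1+\frac{\eta_2}\lambda\Big)+\epsilon.\qquad\square$$

## 6 Discussion

Our results put a value on each level of a labeling tree. Quantile cuts for $j=2,4,8,\dots$ are nested, so the hierarchies of Section 4.1 form a single binary tree below the positive class. Buying labels $i$ levels down gives a factor arbitrarily close to $1+1/(2^i-1)$. For a hard class, no tree with that many nodes at that level does better. Splitting each class once gives a factor arbitrarily close to 1, which no fixed refinement of the positives alone achieves.

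When errors are bounded at each instance, the loss can disappear.

**Proposition 6.** *Algorithm 1 achieves $\mathrm{err}(g)\le\eta_1+\epsilon$ under either of the following conditions.*

*(a) The coarse labels are correct, and each positive instance receives its true subclass with probability at least $1/j_++\gamma$.*

*(b) Both classes are split, and each instance receives its true fine label with probability at least $1/2+\gamma$.*

*Proof:* Suppose Case 2 occurs. Under (a), $A_+\ge1/j_++\gamma$. Under (b), $\sum_yP_yA_y\ge(1/2+\gamma)(P_++P_-)$. Each contradicts (5.1), so Case 1 applies. □

The threshold $1/j_+$ in (a) is sharp for hard classes, because a learner can generate uniformly random subclasses by itself. Under (b), $\eta_1$ is the Bayes error.

Propositions 1 and 3 are compatible. The distributions in Proposition 1 have polynomially many atoms, which an improper learner can store in its table.

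The upper bound has three limitations. Its subclasses are designed for decoding and need not have any semantic meaning, and noise is measured relative to them. The hierarchy is randomized, with no explicit good string given. The degree of the running time grows as $\gamma$ shrinks. The lower bounds apply to all hierarchies, including natural ones.

## 7 Related Work

Mo, Scott and Downey [1] introduced the model and proved the upper bound that Proposition 1 matches. Recent work studies the statistical tradeoff between coarse and fine supervision [13] and the query complexity of box partitions [14]. We know of no earlier determination of the number of subclasses needed for proper learning, or of the optimal noise factor for a given number of subclasses.

The closest general results concern intermediate supervision. Rivest and Sloan [15] learn any circuit from a teacher who teaches one gate at a time. Wies, Levine and Shashua [16] and Malach [17] learn efficient computations from their intermediate steps, and Malach asks how much such supervision a class needs. In these general constructions, the amount of supervision grows with the computation. Proposition 3 uses a fixed set of labels, permits arbitrary corruption, and approaches the optimal factor. With coarse labels alone, even halfspaces admit no constant factor, under an assumption about refuting random XOR formulas [18].

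Several ideas in our proofs come from elsewhere. Decatur, Goldreich and Ron [19] use coding and cryptography to build special classes whose examples leak the target's description. In our setting the class is given and the adversary chooses the distribution afterward. The use of sandwiching polynomials to turn a distributional discrepancy into a moment discrepancy follows [9], and also underlies testable learning [20]. Proposition 4 is an analogue, for random features, of the level-$k$ inequalities [10].

Viewed as a code indexed by instances, our hierarchy is related to erasure list-decodable codes, for which Ben-Aroya, Doron and Ta-Shma [21] give explicit constructions. Ours is randomized, but it also tolerates errors and is decoded in time polynomial in $N$ and the logarithm of the block length.

Proposition 1 starts from the coloring reduction of Pitt and Valiant [22]. Finding a hard instance inside a large family by a shattering lemma is a device used by Ajtai [23]. Here it makes the fine labels independent of the unknown coloring.

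## 8 Conclusions

We determined how the computational advantage of over-labeling depends on the number of subclasses in two settings. Properly learning $k$ boxes requires all $k$ positive subclasses, unless NP ⊆ P/poly. With unreliable labels and unrestricted hypotheses, every hard class has the same optimal factor, $\max\{1,(2-1/j_+-1/j_-)^{-1}\}$.

It remains open whether the running time can be polynomial in $1/\gamma$, whether the hierarchy can be made explicit, and whether splitting the negative class reduces the number of positive subclasses needed for proper learning.

## References

[1] Y. Mo, S. Scott, and D. Downey, "Learning hierarchically decomposable concepts with active over-labeling," manuscript.

[2] M. Kearns, R. Schapire, and L. Sellie, "Toward efficient agnostic learning," *Machine Learning*, vol. 17, 1994.

[3] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, vol. 33, 1986.

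[4] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, vol. 28, 1999.

[5] B. K. Natarajan, "On learning sets and functions," *Machine Learning*, vol. 4, 1989.

[6] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[7] I. Dinur, O. Regev, and C. Smyth, "The hardness of 3-uniform hypergraph coloring," *Combinatorica*, vol. 25, 2005.

[8] R. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, 1990.

[9] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, vol. 39, 2010. Numbering as in arXiv:0902.3757.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] M. Sudan, L. Trevisan, and S. Vadhan, "Pseudorandom generators without the XOR lemma," *JCSS*, vol. 62, 2001.

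[12] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," *STOC*, 2000.

[13] J. Xu, S. Jha, A. Singh, and B. Wilder, "When is coarse supervision worth it? Cost-aware learning under unknown aggregation," arXiv:2609.36704, 2026.

[14] H. Black, A. Mazumdar, B. Saha, and G. So, "Query complexity of learning axis-aligned partitions," arXiv:2610.35495, 2026.

[15] R. Rivest and R. Sloan, "A formal model of hierarchical concept learning," *Inform. Comput.*, vol. 114, 1994.

[16] N. Wies, Y. Levine, and A. Shashua, "Sub-task decomposition enables learning in sequence to sequence tasks," *ICLR*, 2023.

[17] E. Malach, "Auto-regressive next-token predictors are universal learners," *ICML*, 2024.

[18] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *STOC*, 2016.

[19] S. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *COLT*, 1997.

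[20] A. Gollakota, A. Klivans, and P. Kothari, "A moment-matching approach to testable learning and a new characterization of Rademacher complexity," *STOC*, 2023.

[21] A. Ben-Aroya, D. Doron, and A. Ta-Shma, "Near-optimal erasure list-decodable codes," *CCC*, 2020.

[22] L. Pitt and L. Valiant, "Computational limitations on learning from examples," *J. ACM*, vol. 35, 1988.

[23] M. Ajtai, "The shortest vector problem in $L_2$ is NP-hard for randomized reductions," *STOC*, 1998.
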